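# NOWHERE CONVEX POSITIVE POLYNOMIALS AND THE SECOND ORDER CONDITION IN EKELAND'S VARIATIONAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study how far the second order condition along minimizing sequences can be improved for a polynomial $f$ on $\mathbb R^n$ whose infimum is finite and not attained. Far out on the minimizing branch of the tangency curve, all eigenvalues of the Hessian are at least $-\|f'(x)\|/\|x\|$. We show that in the worst case this bound is asymptotically optimal, constant included, for exactly $\lfloor n/2\rfloor-1$ eigenvalues. We bound the Morse index along a suitable sequence of Ekeland points in terms of the real zero set of the leading form; the bound is optimal when this set has codimension at least two. Finally, for each $n\ge3$ we construct a positive polynomial whose Hessian has at least $\lfloor (n-1)/2\rfloor$ negative eigenvalues at every point. For $n=3$ it has no local minimum on any plane.

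*Key words and phrases.* Polynomial functions, Ekeland's variational principle, second order condition, tangency curve, Morse index, nowhere convex functions.

## 1. Introduction

Denote by $\mathcal P_n$ the set of polynomials $f:\mathbb R^n\to\mathbb R$ whose infimum $f^*$ is finite and not attained. By Ekeland's principle [4], there are points $v_k$ and numbers $\epsilon_k\to0$ with

$$f(v_k)\le f^*+\epsilon_k,\qquad f(z)\ge f(v_k)-\epsilon_k\|z-v_k\|\quad\text{for all }z\in\mathbb R^n.$$

We call $\{v_k\}$ an *Ekeland sequence*. It is minimizing ($f(v_k)\to f^*$) and Palais-Smale ($f'(v_k)\to0$). Let $\mu_1(x)\le\dots\le\mu_n(x)$ be the eigenvalues of $f''(x)$. The principle of Borwein and Preiss [2] gives Palais-Smale minimizing sequences with the *second order condition* $\liminf_k\mu_1(v_k)\ge0$.

Nguyen Thi Thao [9, Theorems 3.3 and 3.5] found such sequences on the tangency curve. Her argument compares the Hessian with the Lagrange multiplier $-\|f'(x)\|/\|x\|$. For $n=2$ she obtained more: the Hessian is positive semidefinite far out on a branch of the polar curve [9, Theorem 4.5]. Later work on unattained infima includes asymptotics along tangency branches [10] and optimality conditions for the homogenized problem [8]. For smooth functions, exact semidefiniteness fails already in the plane, as the classical example $e^{x-y^2}$ shows.

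Our aim is to find the limits of these two theorems for polynomials. We prove the following.

* **Size of the negative eigenvalues** (Theorems 3.1 and 4.1). Every $f\in\mathcal P_n$ has an Ekeland sequence along which $\mu_j\ge-o(1)\|f'\|/\|x\|$ for $j\ge\lfloor n/2\rfloor$. For $n\ge4$ there is $f\in\mathcal P_n$ such that $\mu_j\le-(1-o(1))\|f'\|/\|x\|$ for all $j<\lfloor n/2\rfloor$, along every minimizing sequence. So the bound for $\mu_1$ given by the tangency curve can always be improved in three variables, but not in four.

* **Their number** (Theorems 3.1 and 4.2). Let $s$ be the dimension of the real zero set of the leading form of $f\in\mathcal P_n$, and let $\ell$ be the largest dimension of a linear subspace in this set. Along the same Ekeland sequence, at most $\lfloor(s+\ell)/2\rfloor-1$ eigenvalues are nonpositive. This is optimal for all $1\le\ell\le s\le n-2$.

* **Failure at every point** (Theorem 5.1). For $n\ge3$, semidefiniteness may be impossible even if we ask nothing of $f(x)$ and $f'(x)$. For instance,
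$$f=(uw^2+w-1)^2+w^6,\qquad u=y+x^2,\quad w=z+3xy+2x^3,$$
is positive on $\mathbb R^3$, and its Hessian has a negative eigenvalue everywhere. In $n$ variables we obtain $\lfloor(n-1)/2\rfloor$ negative eigenvalues everywhere. We also give a positive quartic in eight variables with $\mu_1<0$ everywhere.

## 2. The tangency curve

We first put the estimate of [9] in quantitative form. For tangency curves see [6, 10], and for the standard facts on semi-algebraic sets see [1].

Let $f\in\mathcal P_n$. Every minimizing sequence tends to infinity. Since $f$ has finitely many critical values, all larger than $f^*$, such a sequence eventually avoids the critical points. At a noncritical point we put

$$\widetilde\mu_j(x):=\frac{\|x\|}{\|f'(x)\|}\,\mu_j(x).$$

The function $m(r):=\min_{\|x\|=r}f(x)-f^*$ is positive and semi-algebraic, with lower limit $0$ at infinity. For large $r$ it is therefore a convergent Puiseux series

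$$m(r)=c\,r^{-\kappa}+\text{ lower order terms},\qquad c>0,\quad \kappa\in\mathbb Q,\ \kappa>0. \tag{2.1}$$

Let $\Gamma_1$ be a semi-algebraic half-branch at infinity whose points $x$ minimize $f$ on the sphere of radius $\|x\|$ centered at the origin. This is the branch of the tangency curve used in [9, Section 3].

**Proposition 2.1.** *If $x\in\Gamma_1$ and $r=\|x\|$ is large, then $\mu_1(x)\ge m'(r)/r=-\|f'(x)\|/r$. In particular, $\widetilde\mu_j(x)\ge-1$ for all $j$.*

*Proof.* The function $z\mapsto f(z)-f^*-m(\|z\|)$ is nonnegative and vanishes at $x$. With $e=x/r$, this gives

$$f'(x)=m'(r)e,\qquad f''(x)\succeq m''(r)\,ee^T+\frac{m'(r)}r\,(I-ee^T).$$

By (2.1), $m'(r)<0<m''(r)$ for large $r$. □

## 3. Polynomial functions on $\mathbb R^n$

Let $f\in\mathcal P_n$ have degree $d$ and leading form $f_d$. Put $Z:=\{x\in\mathbb R^n:f_d(x)=0\}$ and $s:=\dim Z$, and let $\ell$ be the largest dimension of a linear subspace contained in $Z$. The limit directions of a minimizing sequence lie in $Z$, so $1\le\ell\le s\le n-1$.

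**Theorem 3.1.** *Every $f\in\mathcal P_n$ has an Ekeland sequence $\{v_k\}$ that satisfies the second order condition and*

(i) *$\liminf_k\widetilde\mu_j(v_k)\ge0$ for $j\ge\lfloor n/2\rfloor$;*

(ii) *$\mu_j(v_k)>0$ for all $k$ and all $j\ge\lfloor(s+\ell)/2\rfloor$.*

Seen from far away, the points where $f$ is nearly minimal form a thin valley around a cone. The curvature of the cone enters the Hessian with opposite signs on opposite walls of the valley. We shall climb a little way up the better wall. To do so we use relaxed limits and test functions, a technique from the theory of viscosity solutions [3, Section 6].

We may assume $f^*=0$. With $\kappa$ as in (2.1), define

$$F_r(y):=r^\kappa f(ry),\qquad G(y):=\liminf_{r\to\infty,\ \bar y\to y}F_r(\bar y)\in[0,+\infty]\quad(y\ne0),$$

and $C:=\{y\neq0:G(y)<+\infty\}$. Two claims describe this set.

**Claim 3.2.** *The set $C$ is a nonempty semi-algebraic subset of $Z$. The function $G|_C$ is positive and semi-algebraic, and $G(ty)=t^{-\kappa}G(y)$ for $t>0$.*

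*Proof.* Since $\kappa$ is rational, semi-algebraicity follows from the Tarski-Seidenberg theorem. Homogeneity follows from $F_r(ty)=t^{-\kappa}F_{rt}(y)$. By (2.1), $G(y)\ge c\|y\|^{-\kappa}$, and the limit of $x/\|x\|$ along $\Gamma_1$ belongs to $C$. Finally, $r^{-d-\kappa}F_r(\bar y)\to f_d(y)$ as $r\to\infty$ and $\bar y\to y$, so $f_d$ vanishes on $C$. □

Let $q:=\dim C\le s$. Partition $C$ into finitely many Nash cells on which $G$ is smooth. From a cell of dimension $q$ remove the closures of the other cells, which meet it in dimension less than $q$. What remains is a nonempty smooth $q$-dimensional manifold $M$, open in $C$, on which $G$ is smooth.

For $y\in M$ and $\eta\perp T_yM$, let $B_{y,\eta}$ be the symmetric operator on $T_yM$ given by

$$\langle B_{y,\eta}\gamma'(0),\gamma'(0)\rangle=-\langle\eta,\gamma''(0)\rangle$$

for curves $\gamma$ in $M$ with $\gamma(0)=y$. Choose $\theta\in M$ and a unit normal $\xi$ at $\theta$ so that $B:=B_{\theta,\xi}$ has the largest possible rank. Replacing $\xi$ by $-\xi$ if necessary, we may assume that $B$ has no more negative than positive eigenvalues. Put $T:=T_\theta M$ and $W:=\ker B$.

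**Claim 3.3.** *We have $\theta\in W\subset Z$. In particular, $1\le\dim W\le\ell$.*

*Proof.* We use the classical argument behind the biduality theorem (cf. [5, Chapter 1]). Consider the $n$-dimensional manifold $\mathcal N=\{(y,\eta):y\in M,\ \eta\perp T_yM\}$ and the map $\pi(y,\eta)=\eta$. The tangent space of $\mathcal N$ at $(y,\eta)$ consists of the pairs $(v,B_{y,\eta}v+\zeta)$ with $v\in T_yM$ and $\zeta\perp T_yM$. Hence

$$\ker d\pi=\ker B_{y,\eta}\times\{0\},\qquad \operatorname{im}d\pi=(\ker B_{y,\eta})^\perp .$$

By maximality, $\pi$ has constant rank near $(\theta,\xi)$. It therefore maps a neighborhood of this point submersively onto a submanifold $M^*$. Let $L\times\{\xi\}$ be the fiber over $\xi$ in this neighborhood. For all $y\in L$,

$$T_yL=\ker B_{y,\xi}=(T_\xi M^*)^\perp=W.$$

So $L$ contains a neighborhood of $\theta$ in $\theta+W$. The polynomial $f_d$ vanishes on $L$, hence on $\theta+W$. Since $C$ is a cone, $t\theta\in L$ for $t$ near $1$. Thus $\theta\in W$, and $W=\theta+W\subset Z$. □

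*Proof of Theorem 3.1.* There are three steps.

*Step 1: a test function.* Write $y=\theta+a+b$ with $a\in T$ and $b\in T^\perp$. In a small closed ball $U$ centered at $\theta$, the set $C$ is a graph $b=h(a)$, where $h(0)=0$ and $h'(0)=0$. Put $g(a):=G(\theta+a+h(a))$. For $t>0$ define

$$\psi_t(y):=g(a)+t\langle\xi,b-h(a)\rangle+\|b-h(a)\|^2-\|a\|^4 .$$

With respect to $\mathbb R^n=T\oplus T^\perp$,

$$\psi_t'(\theta)=g'(0)+t\xi\ne0,\qquad \psi_t''(\theta)=(g''(0)+tB)\oplus2I. \tag{3.1}$$

The function $G-\psi_t$ equals $\|a\|^4$ on $U\cap C$ and $+\infty$ on $U\setminus C$. So it vanishes at $\theta$ and is positive elsewhere in $U$.

*Step 2: Ekeland points.* Fix $t$. Choose $r_i\to\infty$ and $\bar y_i\to\theta$ with $F_{r_i}(\bar y_i)\to G(\theta)$. Let $y_i$ minimize $F_{r_i}-\psi_t$ on $U$. Comparison with $\bar y_i$ gives

$$\limsup_i\,(F_{r_i}-\psi_t)(y_i)\le0.$$

Thus $F_{r_i}(y_i)$ is bounded, and every limit point $y$ of $\{y_i\}$ satisfies $G(y)\le\psi_t(y)$. By Step 1, $y_i\to\theta$. For large $i$ the minimum is therefore interior, and $x_i:=r_iy_i$ satisfies

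$$f(x_i)=O(r_i^{-\kappa}),\quad f'(x_i)=r_i^{-\kappa-1}\psi_t'(y_i),\quad f''(x_i)\succeq r_i^{-\kappa-2}\psi_t''(y_i). \tag{3.2}$$

Moreover, there is a constant $A=A(t)$ such that, for large $i$,

$$F_{r_i}(y)\ge F_{r_i}(y_i)-A\|y-y_i\|\quad\text{for all }y\in\mathbb R^n.$$

For $y\in U$ this holds because $\psi_t$ is Lipschitz on $U$. For $y\notin U$ it holds because $F_{r_i}(y)\ge0$, the numbers $F_{r_i}(y_i)$ are bounded, and $\|y-y_i\|$ is bounded away from $0$. After rescaling,

$$f(z)\ge f(x_i)-Ar_i^{-\kappa-1}\|z-x_i\|\quad\text{for all }z\in\mathbb R^n.$$

Together with (3.2), this shows that $\{x_i\}$ is an Ekeland sequence with the second order condition.

*Step 3: counting eigenvalues.* Let $e:=\dim W$, and let $\iota$ be the number of negative eigenvalues of $B$. By the choice of $\xi$,

$$\iota\le\lfloor(q-e)/2\rfloor\le\lfloor n/2\rfloor-1 .$$

By (3.2),

$$\frac{\|x_i\|}{\|f'(x_i)\|}f''(x_i)\succeq\frac{\|y_i\|}{\|\psi_t'(y_i)\|}\psi_t''(y_i).$$

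Let $i\to\infty$ and then $t\to\infty$. By (3.1), the right side tends to $\|\theta\|B\oplus0$, which has $\iota$ negative eigenvalues. Hence there is $\delta(t)$, tending to $0$ as $t\to\infty$, such that

$$\liminf_i\widetilde\mu_j(x_i)\ge-\delta(t)\quad\text{for }j\ge\lfloor n/2\rfloor. \tag{3.3}$$

Next, let $E_+$ be the sum of the eigenspaces of $B$ with positive eigenvalues. On $E_+\oplus\mathbb R\theta$ the form $B$ is positive semidefinite with kernel $\mathbb R\theta$. Since $g(\tau\theta)=(1+\tau)^{-\kappa}G(\theta)$ for small $\tau$,

$$\langle g''(0)\theta,\theta\rangle=\kappa(\kappa+1)G(\theta)>0 .$$

So for large $t$ the form $\psi_t''(\theta)$ is positive definite on $E_+\oplus\mathbb R\theta\oplus T^\perp$. By (3.2), so is $f''(x_i)$ for large $i$. By Claim 3.3, this subspace has codimension

$$\iota+e-1\le\lfloor(q+e)/2\rfloor-1\le\lfloor(s+\ell)/2\rfloor-1 .$$

Finally, take large numbers $t_k\to\infty$, and let $v_k$ be a sufficiently late term of the sequence constructed for $t=t_k$. Step 2, (3.3) and the last estimate give all the assertions. □

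**Corollary 3.4.** *If $f\in\mathcal P_n$ and $s+\ell\le3$, then $f''$ is positive definite along some Ekeland sequence. This applies when $n=2$, and when $n=3$ and $f_d$ has no real linear factor.*

## 4. Extremal polynomials

Our first example shows that Theorem 3.1(i) fails for every smaller $j$. For these $j$, no minimizing sequence is asymptotically better than the tangency curve.

**Theorem 4.1.** *Let $n\ge4$ and write $x=(x^+,x^-)\in\mathbb R^{\lfloor n/2\rfloor}\times\mathbb R^{\lceil n/2\rceil}$. Put*

$$f=(uw-1)^2+w^2,\qquad u=1+\|x\|^2,\quad w=\|x^+\|^2-\|x^-\|^2 .$$

*Then $f\in\mathcal P_n$. For $j\le\lfloor n/2\rfloor-1$, every minimizing sequence $\{v_k\}$ satisfies*

$$\limsup_k\widetilde\mu_j(v_k)\le-1,\qquad \limsup_k\|v_k\|^6\mu_j(v_k)\le-4 .$$

*Along $\Gamma_1$ these two quantities tend to $-1$ and $-4$.*

*Proof.* Write $f=\phi(u,w)$. Clearly $f>0$. On a sphere of large radius $r$ the minimum is attained where $w=u/(1+u^2)$, and it equals $1/(1+u^2)$. Hence $f^*=0$, $f\in\mathcal P_n$ and $m'(r)/r\sim-4r^{-6}$.

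We have

$$f'=2\big((\phi_u+\phi_w)x^+,\ (\phi_u-\phi_w)x^-\big).$$

On vectors $(v,0)$ with $v\perp x^+$, the form $f''$ equals $2(\phi_u+\phi_w)\|v\|^2$. On vectors $(0,v)$ with $v\perp x^-$, it equals $2(\phi_u-\phi_w)\|v\|^2$. Both subspaces have dimension at least $\lfloor n/2\rfloor-1$. Therefore

$$\mu_j\le2(\phi_u-|\phi_w|),\qquad \|f'\|\le2(|\phi_u|+|\phi_w|)\|x\| .$$

Differentiation gives $u\phi_u=w\phi_w-2w^2$. With $\sigma:=|w|/u<1$, we obtain

$$\mu_j\le-2(1-\sigma)|\phi_w|-\frac{4w^2}u,\qquad \frac{\|f'\|}{\|x\|}\le2(1+\sigma)|\phi_w|+\frac{4w^2}u .$$

Thus $\widetilde\mu_j\le-(1-\sigma)/(1+\sigma)$ and $\mu_j\le-4(uw)^2u^{-3}$. Along a minimizing sequence, $uw\to1$, $\sigma\to0$ and $u\sim\|x\|^2$. This proves both inequalities. The last assertion follows from Proposition 2.1. □

The second example concerns Theorem 3.1(ii).

**Theorem 4.2.** *Let $1\le\ell\le s\le n-2$. There is $f\in\mathcal P_n$ with these values of $s$ and $\ell$ such that, along every Palais-Smale minimizing sequence, $f''$ eventually has at least $\lfloor(s+\ell)/2\rfloor-1$ negative eigenvalues.*

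Put $\alpha=\lfloor(s-\ell)/2\rfloor+1$, $\beta=\lceil(s-\ell)/2\rceil+1$ and $p=2\beta+4$. For $x=(x^+,x^-,x^0)\in\mathbb R^\alpha\times\mathbb R^\beta\times\mathbb R^{\ell-1}=\mathbb R^{s+1}$, let

$$H(x):=\|x^+\|^p-\sum_{i=1}^\beta(x_i^-)^p .$$

**Claim 4.3.**

(a) *The set $H^{-1}(0)$ has dimension $s$, and its largest linear subspaces have dimension $\ell$.*

(b) *At every $x$, the form $(H^2)''(x)$ is nonpositive on some subspace of dimension $\alpha+\ell-1$.*

*Proof.* (a) The set is a hypersurface. It is the product of $\mathbb R^{\ell-1}$ with a cone in $\mathbb R^\alpha\times\mathbb R^\beta$ that contains a line through the origin. We must show that this cone contains no two-dimensional subspace. We use a standard argument on sums of even powers (cf. [11]).

On such a subspace $\|x^+\|^2$ would be positive definite. In suitable coordinates $t\in\mathbb R^2$ we would then have

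$$\|t\|^p=\sum_{i=1}^\beta\langle e_i,t\rangle^p$$

with $e_i\in\mathbb R^2$. Choose a nonzero binary form $R$ of degree $p/2\ge\beta$ that vanishes at every $e_i$. The operator $R(\partial)^2$ sends $\langle e,t\rangle^p$ to $p!\,R(e)^2$, so it annihilates the right side. The left side is a positive multiple of $\int_{\|e\|=1}\langle e,t\rangle^p\,de$, so it is sent to a positive number. This is a contradiction.

(b) If $H(x)=0$, the form vanishes on $H'(x)^\perp$, whose dimension is at least $s\ge\alpha+\ell-1$.

Otherwise, let $E=\{v:v^+=0\}$ if $H(x)>0$, and $E=\{v:v^-=0\}$ if $H(x)<0$. Then $\dim E\ge\alpha+\ell-1$ and $x\notin E$. Since $\|x^+\|^p$ and $\sum(x_i^-)^p$ are convex, $H(x)H''(x)$ is nonpositive on $E$. For $v\in E$ put

$$\bar v=v-\tau x,\qquad \tau=\frac{\langle H'(x),v\rangle}{pH(x)} .$$

The linear map $v\mapsto\bar v$ is injective. Euler's identities $\langle H',x\rangle=pH$ and $H''x=(p-1)H'$ give $\langle H',\bar v\rangle=0$ and

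$$\langle(H^2)''\bar v,\bar v\rangle=2H\langle H''v,v\rangle-2p(p-1)\tau^2H^2\le0 .\qquad\square$$

*Proof of Theorem 4.2.* For $(x,z)\in\mathbb R^{s+1}\times\mathbb R^{n-s-1}$ put $u=\|x\|^2$ and

$$f=\phi(u,z_1)+H(x)^2+\sum_iz_i^{2p},\qquad \phi(u,z_1)=(u^2z_1-1)^2+u^2z_1^2 .$$

Then $f>0$. Letting $x\to\infty$ in $H^{-1}(0)$ with $z=(u^{-2},0,\dots,0)$ shows that $f^*=0$. Since $2p>10$, the leading form is $H^2+\sum z_i^{2p}$. By Claim 4.3(a), $f$ has the prescribed $s$ and $\ell$.

Along a Palais-Smale minimizing sequence we have $u^2z_1\to1$, $z_1\to0$ and $\phi_{z_1}=f_{z_1}-2pz_1^{2p-1}\to0$. The identity

$$u\phi_u=2z_1(\phi_{z_1}-u^2z_1)$$

then shows that eventually $\phi_u<0$. If $v\ne0$ lies in the subspace of Claim 4.3(b) and $v\perp x$, then

$$\langle f''(v,0),(v,0)\rangle\le2\phi_u\|v\|^2<0 .$$

So $f''$ is negative definite on a subspace of dimension at least $\alpha+\ell-2=\lfloor(s+\ell)/2\rfloor-1$. □

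## 5. Nowhere convex polynomials

We now drop all conditions on the value and on the gradient.

**Theorem 5.1.** *Let $n\ge3$ and $q=\lfloor(n-1)/2\rfloor$. There is a positive polynomial $f\in\mathcal P_n$ of degree $18$, without critical points, such that at every point of $\mathbb R^n$ the form $f''$ is negative definite on a $q$-dimensional subspace orthogonal to $f'$.*

The construction starts from the polynomial in two variables

$$\phi(u,w):=P^2+w^6,\qquad P:=uw^2+w-1 .$$

It is positive, since $P=-1$ when $w=0$. Its infimum is $0$, as one sees by letting $w\to0$ on the curve $P=0$. Where $\phi_w\ne0$, put

$$\rho:=\phi_u/\phi_w,\qquad \tau:=(1,-\rho),\qquad N:=\langle\phi''\tau,\tau\rangle .$$

**Claim 5.2.** *At every point where $\phi_u\ge0$, we have $\phi_w\ne0$ and $2\phi_uN<9\phi_w^2$.*

*Proof.* We have $\phi_u=2Pw^2$ and $\phi_w=2P(2uw+1)+6w^5$. If $w=0$, then $\phi_u=0$ and $\phi_w=-2$, and the claim holds. So let $w\ne0$ and $P\ge0$. Put

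$$D:=\tfrac12w\phi_w=2P^2+2P-Pw+3w^6 .$$

For $j=1,2$ we have $P|w|^j\le P+P|w|^3\le P+P^2+w^6$. Hence

$$D\ge P^2+P+2w^6>0,\qquad Pw^2\le D. \tag{5.1}$$

In particular $\phi_w\ne0$, and $\rho=Pw^3/D$. Using $Pw(2uw+1)=D-3w^6$ and $uw^2=P+1-w$, we find

$$\langle P',\tau\rangle=w^2-\rho(2uw+1)=\frac{3w^8}D,$$

$$\langle P''\tau,\tau\rangle=2u\rho^2-4w\rho=\frac{2Pw^4}{D^2}\big(P(P+1-w)-2D\big)\le0 .$$

The last inequality holds because $D-P(P+1-w)=P^2+P+3w^6>0$. It follows that

$$N\le2\langle P',\tau\rangle^2+30w^4\rho^2=\frac{w^{10}(18w^6+30P^2)}{D^2}\le\frac{30w^{10}}D .$$

By (5.1), $Pw^{14}=Pw^2(w^6)^2\le D^3/4$. Therefore

$$2\phi_uN\le\frac{120Pw^{12}}D\le\frac{30D^2}{w^2}<\frac{36D^2}{w^2}=9\phi_w^2 .\qquad\square$$

*Proof of Theorem 5.1.* It suffices to treat $n=2q+1$; for even $n$ we add a variable on which $f$ does not depend. For $(x,y,z)\in\mathbb R^q\times\mathbb R^q\times\mathbb R$ put

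$$S(x)=\tfrac13x_1^3+x_1(x_2^2+\dots+x_q^2),$$

$$u=y_1+\|x\|^2,\qquad w=z+3\langle x,y\rangle+6S(x),\qquad f=\phi(u,w).$$

Then $\deg f=18$. The map $(u,w)$ is onto $\mathbb R^2$, so $f$ is positive with infimum $0$.

Fix a point. For a vector $v=(a,\dot y,\dot z)$ put $b=\dot y+S''(x)a$ and $c=\langle w',v\rangle$. Then $(a,b,c)$ are linear coordinates of $v$. Since $\partial S/\partial x_1=\|x\|^2$, we have

$$\langle u',v\rangle=b_1,\qquad \langle u''v,v\rangle=2\|a\|^2,\qquad \langle w''v,v\rangle=6\langle a,b\rangle .$$

The chain rule gives $\langle f',v\rangle=\phi_ub_1+\phi_wc$ and

$$\langle f''v,v\rangle=2\phi_u\|a\|^2+6\phi_w\langle a,b\rangle+\langle\phi''(b_1,c),(b_1,c)\rangle . \tag{5.2}$$

By Claim 5.2, $(\phi_u,\phi_w)\ne(0,0)$, so $f'\ne0$. There are two cases.

* If $\phi_u<0$, the subspace $\{b=0,\ c=0\}$ has the required properties.

* If $\phi_u\ge0$, then $\phi_w\ne0$, and the hyperplane orthogonal to $f'$ is $\{c=-\rho b_1\}$. On it, (5.2) becomes
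$$\sum_{i=1}^q\big(2\phi_ua_i^2+6\phi_wa_ib_i\big)+Nb_1^2 .$$
This is a direct sum of $q$ binary forms in the pairs $(a_i,b_i)$. Their determinants are $2\phi_uN-9\phi_w^2$ for $i=1$ and $-9\phi_w^2$ for $i>1$. All are negative by Claim 5.2, so each form supplies a negative direction. □

**Corollary 5.3.** *The polynomial of Theorem 5.1 has no local minimum on any affine subspace of dimension greater than $n/2$.*

*Proof.* At such a minimum, the direction space $V$ of the subspace would lie in the hyperplane $(f')^\perp$, and $f''$ would be nonnegative on $V$. Since $\dim V+q\ge n$, the space $V$ would contain a nonzero vector of the negative subspace, which is impossible. □

Polynomials of degree at most three that are bounded from below are convex. So the degree in the next example is the lowest possible.

**Proposition 5.4.** *For $a,b,c,e\in\mathbb R^2$ write $[a,b]=\det(a,b)$. The quartic*

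$$f=([a,c]-1)^2+([b,e]-1)^2+[a,b]^2+[a,e]^2$$

*is positive on $\mathbb R^8$, and its Hessian is nowhere positive semidefinite.*

*Proof.* A zero of $f$ would be a minimum, so the second assertion implies the first. Suppose that $f''(x)\succeq0$ at $x=(a,b,c,e)$.

Let $X$ be a nilpotent $2\times2$ matrix, acting on each of the four vectors. Since $\det(I+tX)=1$, we have $f(x+tXx)=f(x)$ identically in $x$ and $t$. Differentiation gives

$$\langle f''(x)Xx,Xx\rangle=0,\qquad f''(x)Xx+X^Tf'(x)=0 .$$

By semidefiniteness, the first relation forces $f''(x)Xx=0$, so $X^Tf'(x)=0$. Taking for $X$ the two off-diagonal matrix units, we get $f'(x)=0$.

If $a=0$, the $(c,c)$ block of $f''(x)$ vanishes, while the $(a,c)$ block is the nonzero form $-2[\cdot,\cdot]$. This contradicts semidefiniteness. So $a\ne0$, and $\partial_cf=0$ gives $[a,c]=1$. Then $\langle\partial_af,a\rangle=0$ gives $[a,b]=[a,e]=0$, whence $[b,e]=0$. Now $\partial_bf=\partial_ef=0$ gives $b=e=0$. But

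$$f(a,ta,c,tc)=(t^2-1)^2+t^2$$

has second derivative $-2$ at $t=0$, a contradiction. □

## 6. Remarks

**Remark 6.1.** The proof of [9, Theorem 4.5] follows local minima of $f$ on parallel lines in $\mathbb R^2$. By Corollary 5.3, its analogue with parallel planes in $\mathbb R^3$ may have no point to start from, whatever their direction. A change of scale on the values does not help either. If $\chi$ is of class $C^2$ and $\chi'>0$, the negative subspaces in Theorem 5.1 are also negative for $(\chi\circ f)''$, because they are orthogonal to $f'$.

**Remark 6.2.** The Hessian in Theorem 5.1 is indefinite everywhere. Indeed, in (5.2) we have $\phi_{uu}=2w^4>0$ for $w\ne0$, and for $w=0$ the binary forms in the proof are indefinite. So $f$ is a positive nonconstant polynomial solution of an equation $\sum a_{ij}(x)f_{x_ix_j}=0$ with $(a_{ij}(x))$ positive definite at each point. For smooth solutions, the failure of the Liouville property for such equations in three variables goes back to Hopf [7].

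**Remark 6.3.** By Theorem 3.1(ii), no polynomial bounded from below has more than $\lfloor(n-1)/2\rfloor$ negative eigenvalues at every point if $n\le3$, or more generally if $\ell\le2$. We do not know whether this holds without the restriction on $\ell$. We have also not decided whether Theorem 3.1(ii) is optimal for every $\ell$ when $s=n-1$.
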